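# Taylorized Training Beyond the Radius of Convergence: Order $k$ Costs Width $k!$

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylorized training (Bai et al., 2020) runs gradient descent on the order-$k$ Taylor polynomial of a neural network in its weights. Its known guarantees need every neuron to move by a vanishing amount. Indeed, for activations such as tanh, the Taylor series of a neuron diverges once the neuron moves far. We prove that Taylorized training nevertheless converges to full training as $k\to\infty$ in the feature learning regime, provided that the inputs have a high-dimensional component and the width grows fast enough with $k$. The result covers mean-field residual networks of any depth, arbitrary fixed learning rates and horizons, and even nowhere analytic activations.

For two-layer networks we determine the width $m$ that is needed. The approximation error is $O(\gamma^k+m^{-c})$, with $\gamma<1$, as long as $k!\le m^{1-\varepsilon}$. This is sharp: for tanh networks on the sphere, the error diverges after one gradient step as soon as $k!\ge m^{1+\varepsilon}$.

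## 1 Introduction

A wide neural network can be trained so that it stays close to its linearization (Jacot et al., 2018; Lee et al., 2019). This regime is well understood. However, it excludes feature learning, and networks that learn features can perform much better (Chizat et al., 2019; Abbe et al., 2022).

Bai et al. (2020) proposed to bridge the two regimes by training the polynomial model
$$
f^{(k)}_\theta(x)=\sum_{j=0}^k\frac1{j!}\,\frac{d^j}{d\zeta^j}\Big|_{\zeta=0}f_{\theta_0+\zeta(\theta-\theta_0)}(x). \tag{1}
$$
In their experiments the agreement with full training improved from $k=1$ to $k=4$, although the weights travelled too far for Taylor's theorem to explain it. They hoped that expansion order could substitute for width. They also asked whether a coupling can be proved at large learning rates, and what happens as $k\to\infty$.

We answer both questions for smooth networks in the mean-field scaling. Our contributions are the following.

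- We prove that Taylorized training converges to full training on wide residual networks of any depth (Theorem 1). The step sizes are arbitrary, the weights may move any fixed distance, and the activation need not be analytic anywhere.
- For two-layer networks trained by SGD, we show that the error decays exponentially in $k$ once the width slightly exceeds $k!$ (Theorem 2). The relevant small parameter is how much the movement of a neuron fluctuates with its random initialization. The movement itself can be large.
- We show that width $k!$ is necessary in general, and that our condition on the fluctuation is sharp (Theorem 4 and Proposition 6). Under feature learning, a higher order therefore requires more width. The largest usable order is $(1+o(1))\log m/\log\log m$.

**Paper organization.** Section 2 fixes notation and Section 3 explains where local arguments stop. Section 4 states the results and Section 5 discusses related work. All proofs are in the appendices.

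**An illustration of the mechanism.** Let $Z\sim N(0,1)$. The series $\sum_j\tanh^{(j)}(Z)\delta^j/j!$ diverges when $\delta^2>Z^2+\pi^2/4$. Its termwise expectation converges for every $\delta$, because Gaussian integration by parts gives $|\mathbb E\tanh^{(j)}(Z)|\le\sqrt{j!}$.

Training takes this expectation twice. The forward pass averages over neurons, and the gradient of a neuron averages over nearly orthogonal inputs. If $\delta$ has Gaussian tails across inputs, the $k$-th term has root mean square about $\sqrt{k!}$. Averaging over neurons divides this by $\sqrt m$, which suggests the threshold $m\approx k!$.

## 2 Preliminaries

We minimize $\mathbb E_{(x,y)\sim P}\,\ell(f_\theta(x),y)$. Inputs are split as $x=(z,\xi)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Fix $\kappa\ge1$, and call $x$ *admissible* if $|x|\le\kappa$ and $|\xi|\ge1/\kappa$. We always assume that $P$ is supported on admissible inputs.

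The component $z$ is arbitrary. The component $\xi$ will be spread over about $D\gg1$ directions. We assume no independence between $z$, $\xi$ and $y$.

**Initialization and training.** The initial weights acting on $\xi$ are independent $N(0,I_{d_2})$ vectors, denoted by $\omega$. All other initial weights are deterministic, or independent of $\omega$ and conditioned on.

*Full training* is (stochastic) gradient descent on $f_\theta$. *Taylorized training* applies the same algorithm to (1), with the same initialization and step sizes. The resulting functions after $t$ steps are $f_t$ and $f_t^{(k)}$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(P)$ norm. The $j$-th Taylor coefficient at $\zeta=0$ is denoted by $[\zeta^j]$.

## 3 Local Couplings and Their Limitations

Bai et al. (2020, Theorem 1) prove an error bound of $O(m^{-k/2})$ for gradient flow on two-layer networks in the neural tangent parameterization. There each neuron moves by $O(m^{-1/2})$, and the proof bounds its Taylor remainder separately. This has two limitations.

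1. Linearized training is already asymptotically exact in that regime, so higher orders only improve a vanishing error.
2. Under feature learning, the remainder of a single neuron can grow exponentially in $k$. So can its derivatives, which control the stability of training.

A coupling in the feature learning regime must therefore exploit cancellations, both in the error and in the Lipschitz constant of the dynamics.

## 4 Theoretical Results

### 4.1 Convergence at any depth and learning rate

**Problem setup.** Consider a residual network with $L$ mean-field blocks, each of which reads the residual stream and $\xi$:
$$
h^0=z,\qquad h^l=h^{l-1}+\frac1m\sum_{r=1}^m a^l_r\,\sigma\big(\langle u^l_r,h^{l-1}\rangle+\langle\omega^l_r,\xi\rangle\big),\qquad f_\theta(x)=h^L .
$$
The vectors $a_r^l,u_r^l\in\mathbb R^{d_1}$ initially have norm at most $\kappa$. All weights $\theta^l_r=(a^l_r,u^l_r,\omega^l_r)$ are trained by gradient descent with step sizes $m\eta_t$.

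We assume that $\nabla_h\ell(h,y)$ is $\kappa$-Lipschitz in $h$ and that $|\nabla_h\ell(0,y)|\le\kappa$. This includes the cross-entropy and squared losses after a fixed linear readout.

**Theorem 1 (Convergence of Taylorized training).** *Suppose that $\sigma$ and each of its derivatives are bounded, and that $\|\mathbb E\,\xi\xi^\top\|_{\rm op}\le1/D$. Fix a depth $L$, step sizes $\eta_0,\dots,\eta_{T-1}$ and $\gamma\in(0,1)$. Then for all $k\ge k_0$, all $t\le T$, every neuron and every admissible $x$,*
$$
\big\|\theta^{l,(k)}_{r,t}-\theta^l_{r,t}\big\|_{L^2(\omega)}+\big\|f^{(k)}_t(x)-f_t(x)\big\|_{L^2(\omega)}\le C\gamma^k+C_k\big(m^{-1/2}+D^{-1/4}\big).
$$
*The constants $k_0$ and $C$ depend only on $\kappa,\sigma,L,\gamma$ and the step sizes. The constant $C_k$ also depends on $k$.*

Since $\gamma$ is arbitrary, the limiting error decays faster than any exponential in $k$. The theorem applies to a finite training set whose components $\xi$ have a Gram matrix of bounded norm, with $D$ proportional to the sample size. It also applies to the nowhere analytic activation
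$$
\sigma(s)=\sum_{i\ge1}e^{-2^{i/2}}\cos(2^is).\tag{2}
$$

### 4.2 Width $k!$ suffices for two-layer networks

**Problem setup.** We now take the loss $\frac12(f-y)^2$ and the network
$$
f_W(x)=\frac1m\sum_{r=1}^m a_r\big[\sigma(\langle w_r,x\rangle+b_r)-\sigma(\langle w_{r,0},x\rangle+b_r)\big],\qquad w_{r,0}=(w_r',\omega_r).
$$
The output is centered at initialization, as in Chizat et al. (2019). The numbers $a_r\in[-\kappa,\kappa]$ and $b_r$ are fixed, and $d_1=0$ is allowed.

We run $T$ steps of SGD with step sizes $\lambda m\eta_t$, where $\eta_t\ge0$ and $\sum_t\eta_t\le\tau$. Each step uses $n$ fresh samples, and $n=\infty$ means the exact gradient. The factor $\lambda\in[1,D]$ matches the step size to the scale of the data. For example, $\lambda=1$ suits a general $z$, while $\lambda=D=d$ is the usual scaling on the unit sphere or the normalized hypercube in $\mathbb R^d$. In the latter case the Gaussian weights themselves move by a constant fraction of their norm.

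Put
$$
X=\sqrt\lambda\,x,\qquad\Delta_r=\frac{w_r-w_{r,0}}{\sqrt\lambda},\qquad\beta_r=b_r+\langle w'_r,z\rangle,\qquad g_r=\beta_r+\langle\omega_r,\xi\rangle .
$$
The preactivation of neuron $r$ is then $g_r+\langle\Delta_r,X\rangle$, and we write $f_\Delta$ for the network.

**The affine trajectory.** Our conditions concern an approximation $\tilde\Delta_{r,t}=v_{r,t}+A_{r,t}\omega_r$ of full training, with deterministic $v_{r,t}$ and $A_{r,t}$. It does not involve $k$. Let $\Pi_{\le1}$ be the orthogonal projection in $L^2(\omega_r)$ onto affine functions. Starting from $\tilde\Delta_0=0$, set
$$
\bar f_t=\mathbb E_\omega f_{\tilde\Delta_t},\qquad F_{r,t}=a_r\,\mathbb E_P\big[(\bar f_t-y)\,\sigma'(g_r+\langle\tilde\Delta_{r,t},X\rangle)\,X\big],
$$
$$
\tilde\Delta_{r,t+1}=\tilde\Delta_{r,t}-\eta_t\,\Pi_{\le1}F_{r,t}.\tag{3}
$$
Along this trajectory the preactivation moves by
$$
\delta_{r,t}=\mu_{r,t}+\langle\omega_r,\chi_{r,t}\rangle,\qquad\text{where }\ \mu_{r,t}=\langle v_{r,t},X\rangle,\quad\chi_{r,t}=A_{r,t}^\top X .
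$$
We call $\mu_{r,t}$ the *mean movement* and $|\chi_{r,t}|/|\xi|$ the *spread*. The spread is the standard deviation of the movement over $\omega_r$, divided by that of the initial preactivation.

**Theorem 2 (Coupling up to order $k!\approx m$: informal version).** *Let $\sigma$ be tanh, sigmoid, softplus, SiLU or GELU. Let the data be sub-Gaussian with $D\ge m^\varepsilon$, and let SGD use enough samples. Suppose that the spread stays below a universal threshold and that the mean movement has light tails over inputs. If $k\ge k_0$ and $k!\le m^{1-\varepsilon}$, then for some $\gamma<1$, with probability at least $1-1/m$,*
$$
\max_{t\le T}\Big(\max_r|\Delta^{(k)}_{r,t}-\Delta_{r,t}|+\|f_t^{(k)}-f_t\|_2\Big)\le C\big(\gamma^k+m^{-\varepsilon/5}\big).\tag{4}
$$
*The constant $C$ does not depend on $k$, $m$, $T$ or the dimension.*

The formal statement is in Appendix B.1, and it also covers (2). With a constant step size, $\tau^2\lambda m^\varepsilon(k!)^2$ samples in total are enough. Any bounded mean movement has light tails, however large the bound. The two trajectory conditions are often automatic.

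**Corollary 3.** *Under Assumptions 1 and 2 of Appendix B.1, and for $D$ large, the conditions on the spread and the mean movement hold in each of the following cases.*

*(a) $\lambda=1$. Here $\tau$ and $\gamma\in(0,1)$ are arbitrary.*

*(b) $\lambda\le D$ is arbitrary and $\tau\le\tau_0$, where $\tau_0>0$ depends only on $\kappa$. Here $\gamma=1/2$.*

*(c) The input $x=\xi$ is uniform on $\{\pm d^{-1/2}\}^d$, $\lambda=D=d$, and $y$ is a function of a fixed number of coordinates. The activation is one of the five above, and $|b_r|\le\kappa$. Finally, the factors by which (3) rescales the irrelevant coordinates of the weights stay in a fixed compact subset of $(0,2)$.*

### 4.3 Width $k!$ is necessary

For the lower bounds, let $x=\xi$ be uniform on the unit sphere of $\mathbb R^d$. Take $\lambda=D=d$, $\sigma=\tanh$ and $n=\infty$.

**Theorem 4 (Divergence beyond order $k!\approx m$).** *Let $a_r\in\{\pm1\}$ and $b_r=0$. Suppose that $|y|\le\kappa$ and $|\mathbb E[yX]|\ge1/\kappa$. Fix $\eta_0>0$ and $\varepsilon\in(0,1)$. If $m$ is large, $d\ge m^\varepsilon$ and $k!\ge m^{1+\varepsilon}$, then with probability at least $1-Cm^{-\varepsilon/8}$,*
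$$
\|f_1^{(k)}-f_1\|_2\ge2^k\,m^{\varepsilon/4}.
$$

Together with Theorem 2 and Corollary 3(b), this gives a sharp transition.

**Corollary 5 (The factorial threshold).** *In the setting of Theorem 4, fix positive step sizes $\eta_0,\dots,\eta_{T-1}$ with sum at most $\tau_0$, and let $k,m\to\infty$. Then $\max_{t\le T}\|f_t^{(k)}-f_t\|_2$ tends in probability to $0$ if $k!\le m^{1-\varepsilon}$, and to $\infty$ if $k!\ge m^{1+\varepsilon}$.*

For tanh on the sphere with bounded biases, the threshold on the spread in Theorem 2 equals $1$. It cannot be raised.

**Proposition 6.** *Let $y=a_r=b_r=1$. After one step, the mean movement is zero and the spread is $\rho=c\,\eta_0$, for an absolute constant $c>0$. For each $k$, the function $f_1^{(k)}$ converges in $L^1(\omega,x)$ to a constant $S_k$ as $m,d\to\infty$. If $\rho>1$, then the sequence $(S_k)$ is unbounded, whereas $|f_1|\le2$.*

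## 5 Related Work

**Training beyond linearization.** The closest result is the coupling of Bai et al. (2020). Allen-Zhu et al. (2019), Bai and Lee (2020) and Nichani et al. (2022) couple networks with quadratic or higher-order models, again for small movements of each neuron. Huang and Yau (2020) truncate a hierarchy of kernels in the neural tangent scaling. Zhu et al. (2024) study large learning rates within quadratic models. Shilton et al. (2023) use the untruncated series inside its domain of convergence. We know of no earlier coupling that holds outside this domain.

**Mean-field training and Gaussian smoothing.** Our scalings are those of Mei et al. (2018) and, for residual networks, Lu et al. (2020). Abbe et al. (2022) showed that full training on sparse Boolean functions reduces to training a network with a Gaussian-smoothed activation. The recursion (3) adapts their idea to general data, and we use it only as a reference trajectory. Our new step is to show that such smoothing also sums the divergent Taylor series and keeps the polynomial dynamics stable.

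**Hermite methods.** Hermite and Wick expansions describe the features after one large gradient step (Ba et al., 2022; Young et al., 2026). These works do not train a Taylor polynomial. Treating low and high Hermite degrees separately is an idea we take from Ghorbani et al. (2021).

## 6 Conclusion

Taylorized training can follow feature learning at large learning rates, even when the Taylor series of the individual neurons diverge. The reason is averaging over the random initialization, and on two-layer networks this averaging costs width $k!$ in general.

Our results do not cover ReLU, the standard parameterization used in the experiments of Bai et al. (2020), or unbounded horizons. The sharp width for deep networks also remains open.

## A Proof of Theorem 1

Index the neurons by $i=(l,r)$, and write $\Delta_i=(\Delta a_i,\Delta u_i,\Delta\omega_i)$ for their displacements. Fix an admissible $x$ and evaluate the network at $\theta_0+\zeta\Delta$. Put
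$$
\varphi_i(s)=\sigma(s+\langle\omega_{i,0},\xi\rangle),\qquad\pi_i=\langle u_i,h^{l-1}\rangle+\zeta\langle\Delta\omega_i,\xi\rangle .
$$
The forward pass and the Jacobians $B^l=\partial h^L/\partial h^l$ satisfy $B^L=I$ and
$$
h^l=h^{l-1}+\frac1m\sum_r\varphi_i(\pi_i)\,a_i,\qquad B^{l-1}=B^l\Big(I+\frac1m\sum_r\varphi_i'(\pi_i)\,a_iu_i^\top\Big).\tag{5}
$$
For a fixed vector $e$,
$$
m\nabla_{\theta_i}\langle e,f\rangle=\big(\varphi_i(\pi_i)(B^l)^\top e,\ c_ih^{l-1},\ c_i\xi\big),\qquad c_i=\varphi_i'(\pi_i)\langle e,B^la_i\rangle.\tag{6}
$$

Full training evaluates $h^L$ and (6) at $\zeta=1$. Taylorized training applies $\sum_{j\le k}[\zeta^j]$ to $h^L$ and $\sum_{j\le k-1}[\zeta^j]$ to (6). In both cases $e$ is the loss gradient at the model's output. The update is $\Delta_i\leftarrow\Delta_i-\eta_tG_i(\Delta)$, where $G_i$ is the $P$-average of the resulting vector.

Define the *smoothed* version of either dynamics as follows. Replace every $\varphi_i$ by $\bar\varphi(s)=\mathbb E\,\sigma(s+|\xi|Z)$, and replace the third component of (6) by zero. The smoothed trajectories are deterministic and have $\Delta\omega=0$. Bars denote smoothed quantities.

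**Step 1: bounds at fixed order.** Suppose that $\max_i|\Delta_i|\le K$. Consider the values at $\zeta=1$, and the coefficients of order at most $k$, of the quantities in (5) and (6). Each is obtained from a bounded number of sums, products, averages over $r$, and evaluations of $\varphi_i^{(j)}$ with $j\le k+1$. Hence they are bounded for every realization of $\omega$, and on this set
$$
|G_i(\Delta)-G_i(\Delta')|\le C_{k,K}\Big(|\Delta_i-\Delta_i'|+\frac1m\sum_{i'}|\Delta_{i'}-\Delta'_{i'}|\Big).\tag{7}
$$
The outputs obey the same bound without the first term. These bounds also hold for the smoothed versions, and for full training their constants do not involve $k$. Since $T$ is fixed, all four trajectories stay in such a set, with a deterministic $K=C_k$.

**Step 2: averaging.** Fix a deterministic $\Delta$ in this set with $\Delta\omega=0$. In a summand of (5), replace $\pi_i$ by $\bar\pi_i$. By the chain rule, each value or coefficient of the summand becomes
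$$
\sum_{j\le k+1}c_{ij}(x)\,\varphi_i^{(j)}(s_i(x)),\tag{8}
$$
where $c_{ij}$ and $s_i$ are bounded and deterministic. These terms are independent over $r$. Their means are the smoothed summands, because $\mathbb E\varphi_i^{(j)}=\bar\varphi^{(j)}$. Their average is therefore within $C_km^{-1/2}$ of the smoothed average in $L^2(\omega)$, where we use the Frobenius norm for the rank-one matrices.

Induct over the layers, first forward and then backward. This shows that the values and coefficients of $h^l$ and $B^l$ are within $C_km^{-1/2}$ of the smoothed ones. The same then holds for the output and for $e$.

Up to this error, the first two components of (6) also take the form (8), with the smoothed components as their means. For jointly Gaussian $Y,Y'$ and $1$-Lipschitz $\phi,\tilde\phi$, we have $|{\rm Cov}(\phi(Y),\tilde\phi(Y'))|\le|{\rm Cov}(Y,Y')|$. So the $P$-average of (8) has variance at most
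$$
C_k\,\mathbb E_{P\otimes P}|\langle\xi,\xi'\rangle|\le C_kD^{-1/2}.
$$
The third component of $G_i$ has the form $\mathbb E_P[c\,\xi]$ with $|c|\le C_k$, so its norm is at most $C_kD^{-1/2}$. Altogether,
$$
\|G_i(\Delta)-\bar G_i(\Delta)\|_{L^2(\omega)}\le C_k(m^{-1/2}+D^{-1/4}).\tag{9}
$$

**Step 3: each dynamics follows its smoothed version.** Let $E_t=\max_i\|\Delta_{i,t}-\bar\Delta_{i,t}\|_{L^2(\omega)}$. Apply (9) at $\bar\Delta_t$, together with (7). This gives
$$
E_{t+1}\le C_k(E_t+m^{-1/2}+D^{-1/4}),\qquad E_0=0 .
$$
Hence $E_t\le C_k(m^{-1/2}+D^{-1/4})$. By Steps 1 and 2, the outputs at every admissible $x$ satisfy the same bound.

**Step 4: the two smoothed dynamics agree.** The Gaussian convolution formula extends $\bar\varphi$ to an entire function, with
$$
|\bar\varphi(s)|+|\bar\varphi'(s)|\le C\exp\big(\kappa^2({\rm Im}\,s)^2/2\big).
$$
Extend inner products bilinearly to complex vectors. The smoothed versions of (5) and (6) are then entire in $\zeta$.

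Let $K-1$ bound the smoothed full trajectory, so that $K$ does not depend on $k$. For $\max_i|\Delta_i|\le K$, $|\zeta|\le1/\gamma$ and $|e|\le1$, induction over the layers bounds these entire functions by a constant. By Cauchy's estimate, truncating their series changes the values at $\zeta=1$ by at most $C\gamma^k$. Since (6) is linear in $e$, the two smoothed gradients and the two smoothed outputs differ by at most $C\gamma^k$ on this set.

Now use (7) for smoothed full training and induct over $t\le T$. For $k\ge k_0$, the smoothed Taylorized trajectory stays in the set and remains within $C\gamma^k$ of the smoothed full trajectory. Combining this with Step 3 proves the theorem. ∎

## B Proof of Theorem 2

### B.1 Formal statement of Theorem 2

**Assumption 1 (Sub-Gaussian data).** We have $|y|\le\kappa$ and $1\le\lambda\le D$. For all $p\ge2$ and all vectors $u$,
$$
\|\langle u,X\rangle\|_p\le\kappa\sqrt p\,|u|,\qquad\|\langle u,\xi\rangle\|_p\le\kappa\sqrt{p/D}\,|u| .
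$$

**Assumption 2 (Smooth activation).** For some $\alpha\ge1$ and all $j\ge1$, we have $\sup|\sigma^{(j)}|\le\kappa^j(j!)^\alpha$.

We say that we are in the *sectorial case* if two further conditions hold. First, $|\beta_r|\le\kappa$ for all $r$, $P$-almost surely. Second, $\sigma$ extends holomorphically to a neighborhood of $\{|{\rm Im}\,s|\le|{\rm Re}\,s|\}$, with $|\sigma(s)|\le\kappa(1+|s|)$ on this set. Put $\rho_*=1$ in the sectorial case and $\rho_*=1/\sqrt2$ otherwise.

Tanh, sigmoid, softplus, SiLU and GELU have such extensions and satisfy Assumption 2 with $\alpha=1$. The activation (2) satisfies it with $\alpha=2$.

**Theorem 2 (formal version).** *Let Assumptions 1 and 2 hold, and let $0<\gamma<1$ and $0<\rho<\gamma\rho_*$. There is $\Lambda=\Lambda(\kappa,\rho,\gamma)$ with the following property. Suppose that for all $r$ and all $t\le T$,*
$$
|\chi_{r,t}|\le\rho|\xi|\quad P\text{-a.s.},\qquad\mathbb E_P\exp(\Lambda\mu_{r,t}^2)\le B.\tag{10}
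$$
*Suppose also that, for some $\varepsilon\in(0,1)$,*
$$
D\ge m^\varepsilon,\qquad T\le m^{1/\varepsilon},\qquad(k!)^{2\alpha-1}\le m^{1-\varepsilon},\qquad\frac\lambda n\sum_t\eta_t^2\le\frac{m^{-\varepsilon}}{(k!)^{4\alpha-2}}.\tag{11}
$$
*Then for $k\ge k_0$, the bound (4) holds with probability at least $1-1/m$. The constants $k_0$ and $C$ depend only on $\kappa,\alpha,\rho,\gamma,B,\tau,\varepsilon$.*

### B.2 Proof of the formal statement

Constants $C$ may depend on the parameters just listed. Since $k!\le m$, taking $k_0$ large makes $m$ large. It also gives $C^k=m^{o(1)}$ and $k\le D$.

An event is *likely* if it fails with probability at most $m^{-6-1/\varepsilon}$. We will intersect fewer than $m^{4+1/\varepsilon}$ likely events.

Let $\Pi_l$ be the projection onto Hermite degree $l$ in $\omega_r$. We use four standard facts. See Janson (1997) for (F2) and (F3), and Burkholder (1988) for (F4).

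- **(F1)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ks$ with probability at most $e^{-s^2/2}$.
- **(F2)** A vector-valued Gaussian polynomial $F$ of degree at most $l$ satisfies $\|F\|_{L^p}\le(p-1)^{l/2}\|F\|_{L^2}$ for $p\ge2$.
- **(F3)** Let $F$ be smooth with polynomially bounded derivatives. Let $P_l$ be the degree-$l$ Taylor term of $u\mapsto\mathbb EF(\omega+u)$ at $0$. Then $\Pi_lF(\omega)=\mathbb E_{\omega'}P_l(\omega+\mathrm i\omega')$, where $\omega'$ is an independent copy of $\omega$.
- **(F4)** Hilbert-valued martingale differences satisfy $\|\sum_i Y_i\|_{L^p}\le C_p(\sum_i\|Y_i\|_{L^p}^2)^{1/2}$ for $p\ge2$.

Define the Taylorized neuron, its derivatives and its remainder by
$$
\psi_0(g,\delta)=\sum_{i=1}^k\frac{\sigma^{(i)}(g)}{i!}\delta^i,\qquad\psi_j=\frac{\partial_\delta^j\psi_0}{j!},\qquad R(g,\delta)=\sigma(g+\delta)-\sigma(g)-\psi_0(g,\delta).
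$$
Assumption 2 gives $|\psi_j|\le C^k(k!)^{\alpha-1}(1+|\delta|)^{k-j}$ for $j\le k$. Hence
$$
\|\psi_j(g_r,\langle\Delta_r,X\rangle)\|_p\le C_p^k\,(1+|\Delta_r|)^k\,(k!)^{\alpha-1}k^{(k-j)/2}.\tag{12}
$$

For a function $\phi(x,y)$, define the seminorm
$$
[\phi]_q=\sup_{|u_1|,\dots,|u_q|\le1}\Big|\mathbb E_P\Big[\phi\prod_{i=1}^q\langle u_i,X\rangle\Big]\Big| .
$$
We use the convention $0^0=1$. Hölder's inequality, and the Frobenius norm of $\mathbb E_P[\phi X^{\otimes q}]$, give respectively
$$
[\phi]_q\le(Cq)^{q/2}\|\phi\|_2,\qquad[\phi]_q^2\le\mathbb E_{P\otimes P}\big[\phi(x,y)\,\phi(x',y')\,\langle X,X'\rangle^q\big].\tag{13}
$$
The first bound will control low Hermite degrees, and the second will control high degrees.

**Lemma 7 (Bounds on the affine trajectory).** *For all $r$ and $t\le T$, the quantities $|v_{r,t}|$, $\|A_{r,t}\|_F$, $\sqrt D\|A_{r,t}\|_{\rm op}$ and $\|\bar f_t\|_4$ are at most $C(\kappa,\tau)$. For $\tau\le1$ they are at most $C(\kappa)\tau$. This does not use (10) or (11).*

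*Proof.* Let $M_t^2=\max_r\mathbb E|\tilde\Delta_{r,t}|^2=\max_r(|v_{r,t}|^2+\|A_{r,t}\|_F^2)$. Since $\sigma$ is Lipschitz, $\|\bar f_t\|_4\le CM_t$ and $|F_{r,t}|\le C(1+M_t)$. The projection in (3) is a contraction, so $M_{t+1}\le M_t+C\eta_t(1+M_t)$. Hence $M_t\le e^{C\tau}-1$.

By Gaussian integration by parts, the linear part of $\Pi_{\le1}F_{r,t}$ is the matrix
$$
a_r\,\mathbb E_\omega\mathbb E_P\big[(\bar f_t-y)\,\sigma''(g_r+\delta_{r,t})\,X(\xi+A_{r,t}^\top X)^\top\big].
$$
By Hölder's inequality and Assumption 1, its operator norm is at most $C(D^{-1/2}+\|A_{r,t}\|_{\rm op})$. The same recursion now bounds $\sqrt D\|A_{r,t}\|_{\rm op}$. ∎

In particular, $|\chi_{r,t}|\le C\sqrt{\lambda/D}\le C$ and $\|\langle u,\chi_{r,t}\rangle\|_p\le C\sqrt{p/D}\,|u|$.

Consider $|A_{r,t}\omega_r|$ and $p^{-1/2}\|\langle\omega_r,\xi\rangle\|_p$ as functions of $\omega_r$. Both have mean at most $C$ and Lipschitz constant at most $CD^{-1/2}$. By (F1), the following event is likely:
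$$
\mathcal E:\qquad|A_{r,t}\omega_r|\le C\ \text{ and }\ \|\langle\omega_r,\xi\rangle\|_p\le C\sqrt p\qquad\text{for all }r,\ t\le T,\ p\in\{2,\dots,m\}.
$$

In the next three lemmas we fix $r$ and $t$ and drop them from the notation. Functions of $(g,\delta)$ are evaluated at $(g_r,\delta_{r,t})$. For such a function $\phi$, put $\bar\phi(s)=\mathbb E_\omega\,\phi(g+s_1,\delta+s_2)$ for $s\in\mathbb R^2$.

**Lemma 8 (The averaged series converges).** *There is $\Lambda_0=\Lambda_0(\kappa,\rho,\gamma)$ such that, whenever $|\chi|\le\rho|\xi|$, the functions $\bar\psi_0$ and $\bar R$ extend to entire functions on $\mathbb C^2$ with*
$$
|\bar\psi_0(s)|+\gamma^{-k}|\bar R(s)|\le C\exp\big(\Lambda_0(\mu^2+|s|^2)\big).
$$

*Proof.* For real $\zeta$, the variable $g+\zeta\delta$ is Gaussian with mean $\beta+\zeta\mu$ and variance
$$
Q(\zeta)=|\xi|^2+2\zeta\langle\xi,\chi\rangle+\zeta^2|\chi|^2=|\xi|^2(1+\nu\zeta)(1+\bar\nu\zeta).
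$$
By Cauchy–Schwarz this factorization exists, with $\nu\in\mathbb C$ and $|\nu|=|\chi|/|\xi|\le\rho$. For complex $|\zeta|\le1/\gamma$, it follows that $|Q|$ is bounded above and below, and that
$$
|\arg Q|\le2\arcsin(\rho/\gamma).
$$
Consider
$$
\Phi(u,Q)=(2\pi Q)^{-1/2}\int_{e^{\mathrm i\vartheta}\mathbb R}\sigma(w)\,e^{-(w-u)^2/(2Q)}\,dw .
$$

If $\rho_*=1/\sqrt2$, then $|\arg Q|$ stays uniformly below $\pi/2$, and we take $\vartheta=0$.

In the sectorial case, $|\arg Q|$ stays uniformly below $\pi$, and we take $\vartheta=\frac14\arg Q$. By Cauchy's theorem, all angles with $|\vartheta|<\pi/4$ and $|2\vartheta-\arg Q|<\pi/2$ give the same integral.

In both cases $\Phi$ is holomorphic, and it equals $\mathbb E\,\sigma(u+\sqrt QZ)$ for real $u$ and $Q>0$. Moreover, ${\rm Re}(w^2/Q)\ge c|w|^2$ on the contour. The exponential factor is therefore at most $\exp(-c|w|^2/4+C|u|^2)$, and
$$
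|\Phi(\beta+u,Q)-\sigma(\beta)|\le Ce^{C|u|^2}.
$$
In the first case this follows by shifting $w$ by $\beta$ and using $|\sigma(\beta+w)-\sigma(\beta)|\le\kappa|w|$. In the sectorial case it follows from $|\beta|\le\kappa$.

Thus the function
$$
H(\zeta,s)=\Phi\big(\beta+s_1+\zeta(\mu+s_2),\,Q(\zeta)\big)-\sigma(\beta)
$$
is holomorphic near $\{|\zeta|\le1/\gamma\}\times\mathbb C^2$. It is bounded there by $Ce^{\Lambda_0(\mu^2+|s|^2)}$. For real $s$, differentiation under the expectation gives
$$
\bar\psi_0=\sum_{i=1}^k[\zeta^i]H,\qquad\bar R=\sum_{i>k}[\zeta^i]H .
$$
Cauchy's estimate gives $|[\zeta^i]H|\le C\gamma^ie^{\Lambda_0(\mu^2+|s|^2)}$, which proves the lemma. ∎

From now on, set $\Lambda=8\Lambda_0$.

**Lemma 9 (Low degrees are bounded).** *On $\mathcal E$, for $0\le j\le k$ and $1\le N\le3k$,*
$$
\|\Pi_{<N}\psi_j\|_4\le C^{j+N}j^{-j/2},\qquad\|\Pi_{<N}\partial_\delta R\|_4\le C^N\gamma^k .
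$$

*Proof.* Apply Lemma 8 and Cauchy's estimate in $s_2$, with radius $\sqrt j$ for $\psi_j$ and radius $1$ for $\partial_\delta R$. This gives
$$
|\bar\phi(s)|\le Me^{\Lambda_0\mu^2}e^{2\Lambda_0|s|^2},
$$
where $M=C^{j+1}j^{-j/2}$ for $\phi=\psi_j$, and $M=C\gamma^k$ for $\phi=\partial_\delta R$.

Next apply Cauchy's estimate to $\zeta\mapsto\bar\phi(\zeta s)$, with radius $\sqrt l/|s|$. The homogeneous part of $\bar\phi$ of degree $l\ge1$ is then at most $Me^{\Lambda_0\mu^2}(C|s|/\sqrt l)^l$. By (F3) and $|\xi|,|\chi|\le C$,
$$
|\Pi_l\phi|\le Me^{\Lambda_0\mu^2}C^l\Big(1+\frac{|\langle\omega,\xi\rangle|+|\langle A\omega,X\rangle|}{\sqrt l}\Big)^l .
$$
By (10), $\|e^{\Lambda_0\mu^2}\|_8\le B^{1/8}$. On $\mathcal E$, the last factor has $L^8(P)$ norm at most $C^l$. So $\|\Pi_l\phi\|_4\le MC^{l+1}$, and this also holds for $l=0$. Summing over $l<N$ finishes the proof. ∎

**Lemma 10 (High degrees cancel).** *Let $\phi$ be one of $\psi_j$, $\partial_\delta R$ and $\sigma'(g+\delta)$. Let $c(x,y)$ be a possibly random function that is independent of $\omega_r$.*

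*(a) Let $K_N(x)$ be the largest $L^2(\omega_r)$ norm of a partial derivative of $\phi$ of order $N$ in $(g,\delta)$. For $N\ge1$ and $0\le q\le N$,*
$$
\mathbb E\big([c\,\Pi_{\ge N}\phi]_q^2\big)\le(CN)^N\,D^{(q-N)/2}\ \mathbb E\|cK_N\|_2^2 .
$$
*This does not use (10) or (11).*

*(b) There is an integer $N_0=N_0(\alpha,\varepsilon)\ge2$ with the following property. If $\|(\mathbb E_\omega c^2)^{1/2}\|_4\le m$ and $q\le2k$, then it is likely that $[c\,\Pi_{\ge q+N_0}\phi]_q\le1/m$.*

*Proof.* (a) Write $\phi_x(\omega)$ for $\phi$ at the input $x$, and let $\omega_s=s\omega+\sqrt{1-s^2}\,\omega'$. For two inputs $x$ and $x'$, put
$$
\Gamma(s)=\mathbb E\,\phi_x(\omega)\phi_{x'}(\omega_s)=\sum_ls^l\,\mathbb E[\Pi_l\phi_x\,\Pi_l\phi_{x'}].
$$
Gaussian integration by parts gives $\Gamma^{(N)}(s)=\mathbb E\langle\nabla^N\phi_x(\omega),\nabla^N\phi_{x'}(\omega_s)\rangle$.

The tensor $\nabla^N\phi_x$ is a sum of $2^N$ tensor products of $\xi$ and $\chi$, each multiplied by a partial derivative of order $N$. Let $\Theta$ be the largest absolute inner product between a vector in $\{\xi,\chi\}$ and a vector in $\{\xi',\chi'\}$. Taylor's formula for $\Gamma$ on $[0,1]$ gives
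$$
\big|\mathbb E[\Pi_{\ge N}\phi_x\,\Pi_{\ge N}\phi_{x'}]\big|\le(4\Theta)^NK_N(x)K_N(x').
$$
Under $P\otimes P$, Assumption 1 and Lemma 7 give $\|\Theta\|_p\le C\sqrt{p/D}$ and $\|\langle X,X'\rangle\|_p\le C\sqrt{pD}$. By Hölder's inequality,
$$
\big\|(4\Theta)^N\langle X,X'\rangle^q\big\|_{L^2(P\otimes P)}\le(CN)^ND^{(q-N)/2}.
$$
The claim follows from the second bound in (13) and Cauchy–Schwarz.

(b) Take $k_0\ge N_0$, so that $N=q+N_0\le3k$. The partial derivatives of order $N$ involve only $\sigma^{(i)}$ with $1\le i\le4k$. They are at most $C^k(k!)^{4\alpha+1}(1+|\delta|)^k$.

Under the joint law of $(\omega,x)$, the $L^p$ norm of $\delta$ is at most $C\sqrt p$. Hence $\|K_N\|_4\le m^{4\alpha+3}$. Also $(CN)^N\le m^4$. Part (a) therefore bounds the second moment by $m^{8\alpha+12-\varepsilon N_0/2}$. Choose $N_0$ large and apply Markov's inequality. ∎

Write $\psi_{r,j}=\psi_j(g_r,\delta_{r,t})$. By (F1) and $k\le D$, the $L^p(\omega)$ norm of $(1+|\tilde\Delta_{r,t}|)^k$ is at most $C_p^k$. So (11) and (12) give, for each fixed $p$,
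$$
\|\psi_{r,j}\|_{L^p(\omega,x)}\le C_p^k(k!)^{\alpha-1/2}\le m^{1/2-\varepsilon/4}.\tag{14}
$$
Together with Lemma 7, this verifies the moment condition of Lemma 10(b) for every multiplier $c$ used below.

**Lemma 11 (Bounds that are uniform in $k$).** *On an intersection of likely events, for all $t\le T$, $r\ne r'$ and $0\le j,j'\le k$,*
$$
[\psi_{r,j}\psi_{r',j'}]_{j+j'}\le C^{j+j'+1},\qquad[y\,\psi_{r,j}]_j\le C^{j+1},\qquad[\psi_{r,j}\psi_{r,j'}]_{j+j'}\le m^{1-\varepsilon/2}.
$$

*Proof.* Let $q=j+j'$ and $N=q+N_0$. With each projection acting in its own neuron's variable,
$$
\psi_{r,j}\psi_{r',j'}=(\Pi_{<N}\psi_{r,j})(\Pi_{<N}\psi_{r',j'})+\psi_{r',j'}\,\Pi_{\ge N}\psi_{r,j}+(\Pi_{<N}\psi_{r,j})(\Pi_{\ge N}\psi_{r',j'}).
$$
The last two terms contribute at most $2/m$, by Lemma 10(b). By (13) and Lemma 9, the first contributes at most
$$
C^{q+1}q^{q/2}j^{-j/2}j'^{-j'/2}\le C^{q+1}2^{q/2},
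$$
since $q^q\le2^qj^jj'^{j'}$. The second claim is proved in the same way, with $c=y$.

For the third claim, (12) and (13) give on $\mathcal E$ the bound
$$
C^kk^{q/2}(k!)^{2\alpha-2}k^{k-q/2}\le C^k(k!)^{2\alpha-1}\le m^{1-\varepsilon/2}.\qquad∎
$$

We can now prove the theorem. Put $\mathsf{err}=\gamma^k+m^{-\varepsilon/5}$. For $U=(u_1,\dots,u_m)$, put $|U|=\max_r|u_r|$. The expected updates of $\Delta_r$ are $-\eta_tG_r^{(k)}$ and $-\eta_tG_r$, where
$$
G^{(k)}_r(\Delta)=a_r\mathbb E_P\big[(f_\Delta^{(k)}-y)\,\psi_1(g_r,\langle\Delta_r,X\rangle)X\big],\qquad G_r(\Delta)=a_r\mathbb E_P\big[(f_\Delta-y)\,\sigma'(g_r+\langle\Delta_r,X\rangle)X\big].
$$
We compare both dynamics with the affine trajectory. In Steps 1 to 3 we suppress $t$.

**Step 1: stability.** We have the exact expansions
$$
f^{(k)}_{\tilde\Delta+U}=\frac1m\sum_{r'}a_{r'}\sum_{j'\ge0}\psi_{r',j'}\langle u_{r'},X\rangle^{j'},\qquad\psi_1(g_r,\delta_r+\langle u_r,X\rangle)=\sum_{j\ge1}j\,\psi_{r,j}\langle u_r,X\rangle^{j-1}.
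$$
Insert them into $G_r^{(k)}$ and pair with a unit vector. By Lemma 11, the terms with indices $(j,j')$ contribute at most $jC^{j+j'+1}|U|^{j+j'-1}$. The term $r'=r$ is covered because it carries a factor $1/m$. The terms involving $y$ obey the same bound with $j'=0$.

The terms with $(j,j')=(1,0)$ do not depend on $U$. The others form a convergent series when $|U|\le c_0$, for a small constant $c_0$. Similarly,
$$
\|f^{(k)}_{\tilde\Delta+U}-f^{(k)}_{\tilde\Delta}\|_2^2\le\sum_{j,j'\ge1}C^{j+j'+1}|U|^{j+j'}.
$$
Therefore, for all $|U|\le c_0$ simultaneously,
$$
\max_r|G^{(k)}_r(\tilde\Delta+U)-G^{(k)}_r(\tilde\Delta)|+\|f^{(k)}_{\tilde\Delta+U}-f^{(k)}_{\tilde\Delta}\|_2\le C|U|.\tag{15}
$$
On $\mathcal E$ the same bound holds for $G_r$ and $f$, because $\sigma$ and $\sigma'$ are Lipschitz.

**Step 2: outputs on the affine trajectory.** Lemma 8 at $s=0$, together with (10), gives $\|\mathbb E_\omega f^{(k)}_{\tilde\Delta}-\bar f\|_2\le C\gamma^k$.

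The fluctuation $f^{(k)}_{\tilde\Delta}-\mathbb E_\omega f^{(k)}_{\tilde\Delta}$ is an average of $m$ independent centered elements of $L^2(P)$. By (F4) and (14), its $L^p(\omega)$ norm is at most $C_pm^{-\varepsilon/4}$. For $f_{\tilde\Delta}-\bar f$ the corresponding bound is $C_pm^{-1/2}$. Markov's inequality with a large fixed $p$ makes it likely that
$$
\|f^{(k)}_{\tilde\Delta}-\bar f\|_2+\|f_{\tilde\Delta}-\bar f\|_2\le C\,\mathsf{err}.\tag{16}
$$

**Step 3: gradients on the affine trajectory.** We claim that
$$
|G^{(k)}_r(\tilde\Delta)-\Pi_{\le1}F_r|+|G_r(\tilde\Delta)-\Pi_{\le1}F_r|\le C\,\mathsf{err}.\tag{17}
$$

First we compare $F_r$ with its affine part. Apply Lemma 10(a) with $\phi=\sigma'(g+\delta)$, $c=\bar f-y$, $q=1$ and $N=2$. This gives $\mathbb E|\Pi_{\ge2}F_r|^2\le CD^{-1/2}$. By (F2) and Markov's inequality, the part of $F_r$ of degrees $2,\dots,N_0$ is likely at most $m^{-\varepsilon/5}$. By Lemma 10(b), the part of higher degree is likely at most $C/m$. So $|F_r-\Pi_{\le1}F_r|\le C\,\mathsf{err}$.

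Next, (16) gives $|G_r(\tilde\Delta)-F_r|\le C\,\mathsf{err}$.

For the Taylorized gradient, put $c_r=f^{(k)}_{\tilde\Delta}-\bar f-a_r\psi_{r,0}/m$. This function is independent of $\omega_r$. By (12) and (16), it satisfies $\|c_r\|_2\le C\,\mathsf{err}$. Since $\sigma'(g+\delta)-\psi_1=\partial_\delta R$,
$$
|G^{(k)}_r(\tilde\Delta)-F_r|\le C\Big([c_r\psi_{r,1}]_1+\frac1m[\psi_{r,0}\psi_{r,1}]_1+\big[(\bar f-y)\,\partial_\delta R(g_r,\delta_r)\big]_1\Big).
$$
The middle term is at most $m^{-\varepsilon/2}$, by Lemma 11. In the other two terms, split $\psi_{r,1}$ and $\partial_\delta R$ at degree $N_0+1$. Each high part contributes at most $1/m$, by Lemma 10(b). For the low parts, use $[c\phi]_1\le C\|c\|_2\|\phi\|_4$ and Lemma 9. They contribute at most $C\|c_r\|_2$ and $C\gamma^k$. This proves (17).

**Step 4: the trajectories.** Condition on an initialization in the events above, and consider either dynamics $\Delta_t$. Let $U_t=\Delta_t-\tilde\Delta_t$. Let $t_*$ be the first time at which $|U_t|>c_0$.

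Before $t_*$, we have $\max_r|\Delta_{r,t}|\le C$. By (12) and $|X|\le\kappa\sqrt\lambda$, the gradient from a single sample then has $L^p$ norm at most $\sqrt\lambda\,C_p^k(k!)^{2\alpha-1}$. The accumulated sampling noise of neuron $r$, stopped at $t_*$, is a martingale. By (F4) and (11), its $L^p$ norm is at most
$$
C_p^k(k!)^{2\alpha-1}\Big(\frac\lambda n\sum_t\eta_t^2\Big)^{1/2}\le C_p^k\,m^{-\varepsilon/2}.
$$
For each $r$ and $t$, it is therefore likely at most $m^{-\varepsilon/5}$.

Combining this with (3), (15) and (17) gives, for $t\le\min(t_*,T)$,
$$
|U_t|\le\mathsf{err}+C\sum_{t'<t}\eta_{t'}\big(|U_{t'}|+\mathsf{err}\big).
$$
The discrete Gronwall inequality yields $|U_t|\le C\,\mathsf{err}$. For $k\ge k_0$ this is less than $c_0$, so $t_*>T$.

Thus both trajectories stay within $C\,\mathsf{err}$ of $\tilde\Delta_t$. By (15) and (16), both outputs stay within $C\,\mathsf{err}$ of $\bar f_t$ in $L^2(P)$. This proves (4). ∎

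### B.3 Proof of Corollary 3

We verify (10) using Lemma 7.

(a) Here $|X|\le\kappa$, so $|\mu_{r,t}|\le C$ and $|\chi_{r,t}|\le CD^{-1/2}$. Take $\rho=\gamma/2$ and $B=e^{\Lambda C^2}$.

(b) Take $\gamma=1/2$, $\rho=1/4$ and $B=2$. For $\tau\le1$ we have $|\chi_{r,t}|\le C\tau$ and $\|\mu_{r,t}\|_p\le C\tau\sqrt p$. Both conditions hold once $\tau$ is small enough.

(c) The recursion (3) is invariant under signed permutations of the irrelevant coordinates. Hence $v_{r,t}$ is supported on the relevant coordinates, and $|\mu_{r,t}|\le C$. The same invariance gives $\sqrt d\,A_{r,t}=A'_{r,t}\oplus(s_{r,t}-1)I$, where $s_{r,t}$ is the rescaling factor and $\|A'_{r,t}\|_{\rm op}\le C$. So $|\chi_{r,t}|\le|s_{r,t}-1|+Cd^{-1/2}$, which is uniformly below $\rho_*=1$ for large $d$. Choose $\rho<\gamma<1$ above this bound. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Let $Y_1,\dots,Y_m$ be independent, and suppose that each lies in any given interval of length $h$ with probability at most $1-c$. Then their sum lies in any such interval with probability at most $C/\sqrt{cm}$, where $C$ is absolute.

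**Step 1: the first update.** The two models have the same output and the same gradient at initialization. Both therefore move to
$$
\Delta_{r,1}=\eta_0a_r\,\mathbb E_P[y\,\sigma'(g_r)X]=a_r\big(v+u(\omega_r)\big),
$$
where $v=\eta_0\,\mathbb E[\sigma'(Z)]\,\mathbb E[yX]$ satisfies $|v|\ge c$. Since $\mathbb E\sigma''(Z)=0$, the function $u$ contains only Hermite degrees at least $2$. Lemma 10(a) at $t=0$, with $q=1$ and $N=2$, gives $\mathbb E|u|^2\le Cd^{-1/2}$.

For each fixed $x$,
$$
f_1(x)-f_1^{(k)}(x)=\frac1m\sum_rY_r,\qquad Y_r=a_rR\big(g_r,\langle\Delta_{r,1},X\rangle\big).
$$
The variables $Y_r$ are independent, and $g_r\sim N(0,1)$.

**Step 2: the remainder of tanh.** Put $s=\sqrt{\log m}/\log\log m$. Let $\mathcal P=\mathrm i\pi(\mathbb Z+\frac12)$ be the set of poles of tanh. The expansion $\tanh(w)=\sum_{p\in\mathcal P}(w-p)^{-1}$, summed symmetrically, gives for real $g$ and $\delta$
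$$
R(g,\delta)=\delta^k\sum_{p\in\mathcal P}\frac1{(p-g)^{k+1}}\cdot\frac{\delta}{g+\delta-p}.
$$

Let $|g|\le1$ and $|\delta|\ge s$. Write $\mathrm i\pi/2-g=\varrho\,e^{\mathrm i\vartheta(g)}$, so that $\varrho<2$. The last fraction has modulus at most $2$ for every pole, and it equals $1+O(1/s)$ for $p=\pm\mathrm i\pi/2$. All other poles have $|p-g|\ge|p|\ge3\pi/2$. Since $k,s\to\infty$ with $m$, we obtain uniformly
$$
R(g,\delta)=2\delta^k\varrho^{-k-1}\big(\cos((k+1)\vartheta(g))+o(1)\big).\tag{18}
$$

The derivative of $\vartheta$ is bounded above and below by positive constants on $[-1,1]$. So there is an absolute $c_1>0$ such that, for large $k$, each of the two events
$$
\{|g_r|\le1,\ \pm\cos((k+1)\vartheta(g_r))\ge1/2\}
$$
has probability at least $2c_1$.

**Step 3: inputs with a large movement.** Let
$$
S=\big\{x:\ \langle v,X\rangle\ge s+1,\ \ \mathbb E_\omega\langle u(\omega),X\rangle^2\le c_1\big\}.
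$$
A coordinate of $X$ has density at least $ce^{-w^2}$ on $w^2\le d/2$. So the first condition has probability at least $e^{-Cs^2}=m^{-o(1)}$. By Markov's inequality, the second condition fails with probability at most $Cd^{-1/2}\le Cm^{-\varepsilon/2}$. Hence $P(S)\ge m^{-o(1)}$.

Fix $x\in S$. By Chebyshev's inequality, $a_r\langle\Delta_{r,1},X\rangle\ge s$ with probability at least $1-c_1$. On this event, the sign of $\delta^k$ in (18) is deterministic. Put $h=\frac14(s/2)^k$. By Step 2, each of the events $\{Y_r\ge h\}$ and $\{Y_r\le-h\}$ has probability at least $c_1$.

**Step 4: anticoncentration.** Cover $[-hm^{1/2-\varepsilon/8},\,hm^{1/2-\varepsilon/8}]$ by intervals of length $h$. The Kolmogorov–Rogozin inequality gives, for every $x\in S$,
$$
\mathbb P_\omega\big(|f_1(x)-f_1^{(k)}(x)|\le h\,m^{-1/2-\varepsilon/8}\big)\le Cm^{-\varepsilon/8}.
$$
Apply Fubini's theorem and Markov's inequality. With probability at least $1-2Cm^{-\varepsilon/8}$, the error exceeds $hm^{-1/2-\varepsilon/8}$ on a set of $P$-measure at least $P(S)/2$.

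Finally, $k!\ge m^{1+\varepsilon}$ implies $k\ge(1+\varepsilon)\log m/\log\log m$ for large $m$. So $(s/4)^k\ge m^{(1+\varepsilon)/2-o(1)}$, and
$$
\|f_1^{(k)}-f_1\|_2\ge\sqrt{P(S)/2}\;h\,m^{-1/2-\varepsilon/8}\ge2^km^{3\varepsilon/8-o(1)}\ge2^km^{\varepsilon/4}.\qquad∎
$$

### C.2 Proof of Proposition 6

The function $\tanh''$ is odd and is negative on $(0,\infty)$. Hence $c=-\mathbb E\tanh''(1+Z)$ is positive. The recursion (3) gives $v_{r,1}=0$ and $\chi_{r,1}=-\rho x$, with $\rho=c\eta_0$.

As in Appendix C.1, both models make the same first step. By Lemma 10(a), it satisfies $\mathbb E|\Delta_{r,1}-\tilde\Delta_{r,1}|^2\le Cd^{-1/2}$. Both $\langle\Delta_{r,1},X\rangle$ and $\delta_{r,1}$ have bounded moments of every order. For fixed $k$, we also have
$$
|\psi_0(g,\delta)-\psi_0(g,\delta')|\le C_k|\delta-\delta'|\,(1+|\delta|+|\delta'|)^k .
$$
Cauchy–Schwarz and the law of large numbers now show that $f_1^{(k)}$ converges in $L^1(\omega,x)$ to
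$$
S_k=\sum_{j=1}^k[\zeta^j]\,\Psi(1-\rho\zeta),\qquad\Psi(s)=\mathbb E\tanh(1+sZ).
$$
The function $\Psi$ is smooth on $\mathbb R$ and analytic on $(0,\infty)$.

Suppose that $\rho>1$ and that $(S_k)$ is bounded. Then the Taylor series of $\Psi(1-\rho\zeta)$ converges on $|\zeta|<1$, and its sum agrees with $\Psi(1-\rho\zeta)$ on $[0,1/\rho)$. Matching derivatives at $\zeta=1/\rho$ shows that the Taylor series of $\Psi$ at $0$ has a positive radius of convergence.

However, the coefficient of $s^{2j}$ in that series is
$$
(2j-1)!!\cdot\frac{\tanh^{(2j)}(1)}{(2j)!}.
$$
The second factor is a Taylor coefficient of $\frac12(\tanh(1+s)+\tanh(1-s))$, which has poles. Its absolute value is therefore at least $c_2^j$ for some $c_2>0$ and infinitely many $j$. The factor $(2j-1)!!$ then forces the radius of convergence to be zero, a contradiction. ∎
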